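# Limits of Convex Training for Three-Layer CNNs: Sharp Filter-Size Thresholds for Semidefinite Programs and Implicit Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ergen and Pilanci showed that weight-decay training of a two-layer ReLU Convolutional Neural Network (CNN) with average pooling is a second-order cone program. They proposed a similar program for three-layer CNNs with two ReLU layers. We prove that the three-layer problem has an exact semidefinite formulation for all data if and only if the filter size is one. For filter size two, we construct a data set on which no semidefinite program of any size is exact. Hence the proposed program is not exact, and adding variables or constraints cannot repair it. We then determine which regularizers the architecture induces. For every $D\ge1$, filters of size $h$ realize all semialgebraic norms whose extreme points have dimension at most $D$ if and only if $h\ge D+2$. All results are unconditional.

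## 1 Introduction

A wide network trained with weight decay fits its labels under an implicit regularizer, which depends on the architecture and the data. A conic description of this regularizer makes training a standard convex program. We study when such a description exists for CNNs with two ReLU layers, and find sharp thresholds in the filter size.

For linear CNNs, the regularizer was computed by Gunasekar et al. (2018) for full filters, and described by a semidefinite program by Jagadeesan et al. (2022) for two layers and smaller filters. Dai et al. (2021) designed linear architectures with prescribed regularizers, and Unser & Ducotterd (2025) approximated arbitrary norms by polyhedral ones. For ReLU networks, Pilanci & Ergen (2020) obtained second-order cone programs for two layers. Sahiner et al. (2021) obtained copositive programs for vector outputs, and Ergen & Pilanci (2021b) studied parallel three-layer networks without weight sharing. On the negative side, Bertschinger et al. (2023) proved algebraic universality for unregularized training at a prescribed width. Our results concern a fixed architecture at unlimited width.

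**Our contributions:**

- We prove that three-layer CNN training has no exact semidefinite formulation in general once the filter has two entries (Theorem 2.1). The proof gives a new obstruction to semidefinite representability, based on analytic continuation around a boundary.
- We prove that these networks realize every semialgebraic norm exactly, and we find the optimal filter size in terms of the dimension of its extreme points (Theorem 3.1).

Table 1: Filter-size thresholds for three-layer CNNs.

| Filter size | $h=1$ | $h=2$ | $h\ge3$ |
|---|---|---|---|
| Exact semidefinite program for all data | yes | no | no |
| Realizes all semialgebraic norms of extremal dimension $D\ge1$ | no | no | iff $D\le h-2$ |

**Notation and preliminaries:** We write $[J]=\{1,\dots,J\}$, $\|\cdot\|$ for the Euclidean norm, $\mathbb S^{h-1}$ for the unit sphere, and $(x)_+=\max\{x,0\}$ entrywise. A form is a homogeneous polynomial. For semialgebraic sets, their dimension and semialgebraic choice, see Bochnak et al. (1998).

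A sample is a matrix $A\in\mathbb R^{h\times K}$ whose columns are its patches. Our constructions use stride $h$, so every matrix is a sample. For a data set $X=(A_1,\dots,A_n)$, a branch with filter $u\in\mathbb R^h$ and second-layer weights $w\in\mathbb R^K$ outputs
$$\psi_X(u,w)=\Big(\big\langle (A_i^Tu)_+,w\big\rangle_+\Big)_{i=1}^n .$$
For $\beta>0$ and $m\ge n+1$, the training problem is
$$p^*(y)=\min_{\|u_j\|\le1,\;w_j,\;\alpha_j}\ \frac12\Big\|\sum_{j=1}^m\psi_X(u_j,w_j)\alpha_j-y\Big\|^2+\frac\beta2\sum_{j=1}^m\big(\|w_j\|^2+\alpha_j^2\big).\tag{1}$$

**Prior work (Ergen & Pilanci, 2021a):** Problem (1) is their equation 10, and their Theorem 4.1 asserts that it equals a second-order cone program with a group Frobenius penalty. The proof, in their Appendix A.10, replaces the products $uw_k$ by independent vectors. This drops the requirement that all of them be parallel to one filter. We show that no semidefinite program can restore that requirement. Our results do not affect their two-layer programs.

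### 1.1 The implicit regularizer

Call $\psi_X(u,w)$ an *atom* when $\|u\|=\|w\|=1$. Let $\mathcal C_X$ be the convex hull of the atoms and their negatives, and let $R_X$ be its gauge. The set $\mathcal C_X$ is compact and semialgebraic. By rescaling and Carathéodory's theorem, $R_X(f)$ is the least value of $\frac12\sum_j(\|w_j\|^2+\alpha_j^2)$ among networks with output $f$. Hence
$$p^*(y)=\min_f\ \tfrac12\|f-y\|^2+\beta R_X(f).\tag{2}$$

### 1.2 Semidefinite formulations

A *spectrahedron* is the solution set of a linear matrix inequality, and a *spectrahedral shadow* is an affine image of one. We say that (1) has an *exact semidefinite formulation* on $X$ if the epigraph of $p^*$ is a spectrahedral shadow.

This covers every semidefinite or second-order cone program with value $p^*(y)$ in which $y$ enters affinely through the constraints or a squared residual. Its size and coefficients may depend arbitrarily on $X$, $\beta$ and $m$.

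Shadows are preserved by closure, affine sections, conic hulls and polarity (see Scheiderer, 2018a), and therefore by convex conjugation of epigraphs. By (2), the conjugate of $p^*$ is $\frac12\|v\|^2$ on the scaled polar $\beta\mathcal C_X^\circ$, and $+\infty$ elsewhere. Thus *an exact formulation exists if and only if $\mathcal C_X$ is a spectrahedral shadow.*

## 2 Three-layer CNNs with small filters

**Theorem 2.1.** *If $h=1$, problem (1) is a second-order cone program for every $X$. For every $h\ge2$, there is a data set on which (1) has no exact semidefinite formulation, for any $\beta>0$.*

In particular, Theorem 4.1 of Ergen & Pilanci (2021a) fails for every $h\ge2$.

**Remark 2.1.** The first convex semialgebraic sets that are not shadows are due to Scheiderer (2018a). Bodirsky et al. (2022) added the copositive cones of order at least five. For $h=2$, no such set can occur as a proper exposed face of $\mathcal C_X$. By Lemma A.4, each such face is the convex hull of a set of dimension at most one, and is therefore a shadow (Scheiderer, 2018b). Our proof shows that no single lift accommodates all the faces.

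We take from Scheiderer the idea of examining a lift at a generic point. Fractional powers at a boundary appear in Bodirsky et al. Triple zeros and singular boundary points obstruct particular sum-of-squares relaxations in Stengle (1996) and Gouveia & Netzer (2011). We add a nearby simple zero and continue analytically around it, which makes the obstruction apply to every lift.

## 3 Three-layer CNNs with general filters

A data set $X$ *realizes* a norm $N$ on $\mathbb R^p$ if there are linear maps $T:\mathbb R^p\to\mathbb R^n$ and $L:\mathbb R^n\to\mathbb R^p$ with
$$LT=\mathrm{Id},\qquad R_X(Tz)=N(z),\qquad N(Lf)\le R_X(f)\quad\text{for all }z,f.\tag{3}$$
Then interpolating the labels $Tz$ costs exactly $N(z)$. Moreover, for any loss $\ell$, weight-decay training with the loss $\ell(Lf)$ is equivalent to $\min_z\ell(z)+\beta N(z)$.

A realized norm has unit ball $L\mathcal C_X$, so it is semialgebraic. The *extremal dimension* of a semialgebraic norm is the dimension of the set of extreme points of its unit ball.

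**Theorem 3.1.** *Let $D\ge1$.*

*(i) If $h\ge D+2$, every semialgebraic norm of extremal dimension at most $D$ is realized with filter size $h$.*

*(ii) The norm $\max\{|z_0|,\|z'\|_4,\|z''\|_2\}$ on $\mathbb R\times\mathbb R^2\times\mathbb R^D$ has extremal dimension $D$. If $h\le D+1$, its unit ball is not a linear image of any $\mathcal C_X$.*

The filter size in (i) depends neither on $p$ nor on the degrees of the polynomials defining the norm. For example, $3\times3$ filters realize every semialgebraic norm on $\mathbb R^8$.

**Interpreting the second ReLU layer:** Two-layer CNNs with average pooling have second-order cone representable regularizers. By Fawzi (2019), they cannot realize the nuclear norm on symmetric $3\times3$ matrices with any filter size. Three-layer CNNs realize it with $h=4$.

More generally, any compact convex semialgebraic set $Y$ is a section of the symmetric set $\operatorname{conv}(\pm(\{1\}\times Y))$. So a class of convex sets that contains every $\mathcal C_X$, and is closed under affine images and sections, contains every such $Y$.

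## 4 Imposing bilinear constraints through the data

Both theorems require data that single out the branches satisfying given bilinear equations. A large penalty for violations does not work, because a negative output weight turns it into a large reward. We instead build a cutoff that moves the contribution of a violating branch toward zero.

**Lemma 4.1.** *Let $r$ be odd and $K=1+qh^r$. Identify $\mathbf 1^\perp\subset\mathbb R^K$ isometrically with $(\mathbb R^h)^{\otimes r}\otimes\mathbb R^q$. For unit $u$, let $u^{\otimes r}\otimes s$ be the orthogonal projection of $w$ onto $u^{\otimes r}\otimes\mathbb R^q$.*

*(a) There is a bilinear map $B^0$, whose entries include $(\mathbf 1^Tw)u$, that vanishes when $w=u^{\otimes r}\otimes s$ and satisfies $\|w-u^{\otimes r}\otimes s\|\le\|B^0(u,w)\|$.*

*(b) For each $q$-tuple $\gamma$ of forms of even degree at most $r+1$, there is a bilinear form $[\gamma]$ with $[\gamma](u,w)=\langle\gamma(u),s\rangle+O(\|B^0(u,w)\|)$.*

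*Proof.* Let $w'$ be the projection of $w$ onto $\mathbf 1^\perp$. Let $B^0$ list $(\mathbf 1^Tw)u$ and, for each $k\in[r]$, the result of applying $x\mapsto u\wedge x$ to the $k$th factor of $w'$. The latter has norm $\|(\mathrm{Id}-P_k)w'\|$, where $P_k$ projects that factor onto $u$. The $P_k$ are commuting orthogonal projections, so
$$\|w'-P_1\cdots P_rw'\|^2\le\sum_k\|(\mathrm{Id}-P_k)w'\|^2 .$$
Together with $\|w-w'\|\le|\mathbf 1^Tw|$, this gives (a).

For (b), raise the degrees to $r+1$ with powers of $\|u\|^2$. Write $\langle\gamma(u),s\rangle=\langle\hat\gamma,u\otimes u^{\otimes r}\otimes s\rangle$, and set $[\gamma](u,w)=\langle\hat\gamma,u\otimes w'\rangle$. ∎

We also use the following bound. If $\theta$ is uniform on $[J]^d$, then for all $c\in\mathbb R$ and $b\in\mathbb R^d$,
$$\Pr\big(|c+\theta^Tb|<\tfrac12\|b\|_\infty\big)\le1/J.\tag{4}$$
To see this, fix all coordinates of $\theta$ except one where $|b_k|$ is largest. At most one value of that coordinate satisfies the inequality.

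**The data.** Split the patches into $I$ blocks, and write $w=(w_1,\dots,w_I)$. Each block is given a bilinear map $B_i(u,w_i)$ and a vector $\bar x_i\in\mathbb R^h$. It is also given bilinear forms $t_{ia}(u,w_i)$ and numbers $c_{ia}>0$, with $a$ in a common finite index set.

Fix an integer $J\ge2$ and numbers $M,\Lambda>0$. Let $\omega=(x_i,\theta_i)_{i\in[I]}$ range over all choices of $x_i\in J\bar x_i+[J]^h$ and $\theta_i\in[J]^{d_i}$, where $d_i$ is the number of entries of $B_i$. Put
$$\sigma_i=\Lambda(x_i^Tu)(\mathbf 1^Tw_i)+\theta_i^TB_i(u,w_i).$$
For every $a$, $\omega$ and $j\in\{-1,0,1\}$, include the sample $A$ defined by
$$u^TAw=\sum_i\big(Mc_{ia}\sigma_i+j\,t_{ia}\big).$$
Denote its output by $f_{a,\omega,j}$, and set
$$\Delta_a=f_{a,\omega,1}-2f_{a,\omega,0}+f_{a,\omega,-1}.$$
We give $\omega$ the uniform distribution. The data set itself is deterministic, and $\mathbb E\Delta_a$ is a linear function of the atom.

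For unit $u$, call $\omega$ *regular* if $|x_i^Tu|\ge1/(2\sqrt h)$ for all $i$. Call block $i$ *active* if $x_i^Tu>0$. From now on, constants denoted by $C$, $C_0$ or $O(\cdot)$ do not depend on $J,M,\Lambda,u,w$.

**Lemma 4.2.** *Given $J$ and $M$, the following hold for large $\Lambda$ and all unit $u,w$.*

*(a) $|\Delta_a|\le C_0$ for every $\omega$.*

*(b) The probability that $\omega$ is not regular is at most $I/J$. If $|\bar x_i^Tu|\ge2\sqrt h$, then $x_i^Tu$ always has the sign of $\bar x_i^Tu$ and modulus at least $1$.*

*(c) For regular $\omega$, with sums taken over the active blocks,*
$$f_{a,\omega,j}=\Big(\sum_i\big(Mc_{ia}\sigma_i+jt_{ia}\big)\Big)_+,\qquad \Delta_a=\Big(\Big|\sum_it_{ia}\Big|-M\Big|\sum_ic_{ia}\sigma_i\Big|\Big)_+ .$$

*Proof.* The output is $1$-Lipschitz in the sample for the operator norm. Changing $j$ by one changes the sample by the matrix of $\sum_it_{ia}$, which proves (a).

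Part (b) follows from (4), from $\|u\|_\infty\ge h^{-1/2}$, and from $\|x_i-J\bar x_i\|\le J\sqrt h$.

Each patch in block $i$ is $Mc_{ia}\Lambda x_i$ plus a vector independent of $\Lambda$. For large $\Lambda$ and regular $\omega$, its inner product with $u$ therefore has the sign of $x_i^Tu$. This gives the first formula in (c). The second follows from the identity $(x+t)_+-2x_++(x-t)_+=(|t|-|x|)_+$. ∎

We always choose $\Lambda$ last, so that this lemma applies.

## 5 Proof of the main result (Theorem 2.1)

For $h=1$, an atom has $u=\pm1$. Once we fix this sign and the second-layer activation pattern, the output is a linear function $Y_kw$ on a polyhedral cone $\mathcal K_k$. Hence
$$R_X(f)=\min\Big\{\sum_k\big(\|w_k\|+\|w_k'\|\big):\ \sum_kY_k(w_k-w'_k)=f,\ \ w_k,w_k'\in\mathcal K_k\Big\},$$
and (2) is a second-order cone program.

Appending zero rows to all samples leaves $\mathcal C_X$ unchanged. It therefore remains to treat $h=2$.

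**Step 1: the data.** Use Lemma 4.1 with $r=7$ and $q=3$. Let $\mathcal G$ be the $27$-dimensional space of maps $\mathbb S^1\to\mathbb R^3$ given by forms of degree $8$. Their components are the trigonometric polynomials with even frequencies at most $8$.

Choose a simplex $\Sigma\subset\mathcal G$ that has the constant map $e_1$ in its interior and whose vertices $\gamma^1,\dots,\gamma^{28}$ satisfy $\|\gamma^a(u)-e_1\|\le1/4$ for all $u$. Put $\gamma^0=e_3$. Apply Section 4 with one block and
$$B=B^0,\qquad t_a=[\gamma^a],\qquad c_a=1\quad(0\le a\le28),\qquad\bar x=(4,4).$$
Add the $2K$ samples that have one entry $-1$ and all other entries zero. Their outputs sum to
$$g=\big((-u_1)_++(-u_2)_+\big)\sum_k(w_k)_+\in[0,\sqrt{2K}].$$
Let $U$ be the quarter circle $u_1,u_2\ge0$. Abbreviate $\psi_X(u,u^{\otimes7}\otimes s)$ to $\psi[u,s]$.

**Step 2: a family of faces.** We show that $J$ and $M$ can be chosen so that, for every $\gamma\in\Sigma$ with $\|\gamma(u)\|\equiv1$, the set
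$$\mathcal F_\gamma=\operatorname{conv}\{\psi[u,\gamma(u)]:\ u\in U,\ \gamma_3(u)\ge0\}\tag{5}$$
is a face of $\mathcal C_X$.

Write $\gamma=\sum_{a\ge1}\eta_a\gamma^a$ as a convex combination. For $\|s\|\le1$ and $\mu\ge0$,
$$\sum_{a\ge1}\eta_a\big(|\langle\gamma^a(u),s\rangle|-\mu\big)_+\le1-\min\{\mu,\tfrac14\}.\tag{6}$$
Indeed, if $|s_1|\le1/2$, each inner product has modulus at most $3/4$. Otherwise they all have the same sign and modulus at least $1/4$, so the left side is at most $|\langle\gamma(u),s\rangle|-\min\{\mu,1/4\}$. For $\mu=0$, equality in (6) holds exactly when $s=\pm\gamma(u)$.

Fix unit $u,w$. Put $b=\|B(u,w)\|_\infty$ and $H=\sum_{a\ge1}\eta_a\Delta_a$. Condition on a regular $x$. If the block is inactive, then $H=0$. If it is active, apply (6) with $\mu=M|\sigma|$. By (4), $\mu\ge Mb/2$ with probability at least $1-1/J\ge1/2$. Lemmas 4.1(b) and 4.2(c) give
$$0\le\mathbb E[H\mid x]\le1-\tfrac12\min\{Mb/2,\tfrac14\}+Cb.$$

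Choose $b_0\in(0,1/4]$ with $Cb_0<1/8$. Choose $M>4C$ so large that $Mb_0/2$ exceeds every $|t_a|$ on unit vectors. Put $\kappa=1/(2\sqrt{2K})$ and take $J>64C_0/\kappa$. None of these choices depends on $\gamma$. For regular active $x$ we obtain:

- If $b=0$, then $\sigma=0$. So $\mathbb E[H\mid x]\le1$, with equality exactly when $s=\pm\gamma(u)$.
- If $0<b\le b_0$, then $\mathbb E[H\mid x]<1$.
- If $b>b_0$, then $H=0$ with probability at least $1-1/J$. So $\mathbb E[H\mid x]\le C_0/J$.

Consider $F=\mathbb EH-\kappa g$, a linear function of the atom. It satisfies $F\ge-C_0/J-1/2>-1$. If $b\le b_0$, then $|\mathbf 1^Tw|\le\sqrt2\,b<1/2$, and so
$$\sum_k(w_k)_+=\tfrac12\big(\|w\|_1+\mathbf 1^Tw\big)\ge\tfrac14.\tag{7}$$

Suppose first that $u_1+u_2\le3/4$. If $b>b_0$, then $F\le2C_0/J<1$. If $b\le b_0$, then (7) and $(-u_1)_++(-u_2)_+\ge1/8$ give
$$F\le1+C_0/J-\kappa/32<1.$$

Suppose next that $u_1+u_2>3/4$. Every $x$ is then regular and active by Lemma 4.2(b), so $F\le1$. Equality requires $b=0$, $s=\pm\gamma(u)$ and $g=0$. By (7), the last condition means $u\in U$.

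Therefore $F=1$ defines the face of $\mathcal C_X$ generated by the atoms $\psi[u,\pm\gamma(u)]$ with $u\in U$. On these atoms,
$$f_{a,\omega,j}=\big(j\langle\gamma^a(u),s\rangle\big)_+ .\tag{8}$$
For any fixed $\omega$, the function $f_{0,\omega,-1}+f_{1,\omega,-1}$ is nonnegative on this face. It vanishes at a generator exactly when $s=\gamma(u)$ and $\gamma_3(u)\ge0$. Thus (5) is a face of a face, and hence a face of $\mathcal C_X$.

By (8), $f_{a,\omega,1}=\langle\gamma^a(u),\gamma(u)\rangle$ at the generators of (5), for $a\ge1$. Since these $\gamma^a$ span $\mathcal G$, we also have:

$(\ast)$ For each $\gamma'\in\mathcal G$, some linear functional equals $\langle\gamma'(u),\gamma(u)\rangle$ at every generator of $\mathcal F_\gamma$.

**Step 3: a local section of the lift.** Suppose that $\mathcal C_X=\pi(S)$ for a spectrahedron $S$ and an affine map $\pi$. By Lemma A.1, we may take $S$ compact.

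Choose semialgebraically a point of $S$ above $\psi[u,s]$ for all $u$ in the interior of $U$ and all unit $s$ with $s_1>0$, $|s_2|<\delta$ and $0<s_3<\delta$. Here $\delta$ is so small that the constant maps $((1-s_2^2)^{1/2},s_2,0)$ lie in the interior of $\Sigma$.

We use the Puiseux theorem with parameters (Pawłucki, 1984) in the following form.

> If $\Psi_0$ is a bounded semialgebraic map on $O\times(0,\delta)$, with $O\subset\mathbb R^k$ open and nonempty, then there are $\xi^0\in O$ and an integer $\nu\ge1$ such that $\Psi_0(\xi,\zeta^\nu)$, $\zeta>0$, extends analytically to a neighborhood of $(\xi^0,0)$.

This gives a base point $(u^0,s_2^0)$. Let $\varphi$ be the angle of $u$ measured from $u^0$. We obtain $\varepsilon>0$ and a map $\Psi(\varphi,s_2,\zeta)$ that is holomorphic for $|\varphi|,|s_2-s_2^0|,|\zeta|<3\varepsilon$. For real arguments with $\zeta\ge0$,
$$\Psi\in S,\qquad\pi(\Psi)=\psi[u,s],\qquad\text{where }s_3=\zeta^\nu.\tag{9}$$
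The case $\zeta=0$ follows by continuity. We shrink $\varepsilon$ so that the arc $|\varphi|<3\varepsilon$ lies in $U$.

**Step 4: a face that the lift cannot represent.** For small $\lambda>0$, put
$$\gamma_3(\varphi)=\lambda\sin^3\!\varphi\,\sin(\varepsilon-\varphi).$$
By the Fejér–Riesz theorem, $1-\gamma_3^2=|P(e^{2i\varphi})|^2$ for a polynomial $P$ of degree at most $4$, with $P(0)>0$ and no zeros in the closed unit disc. The number $\log P(0)$ is the mean of $\log|P|$ on the circle, so $P(0)\to1$ as $\lambda\to0$. By Parseval's identity, all other coefficients tend to zero.

Define real trigonometric polynomials $\gamma_1,\gamma_2$ by
$$\gamma_1+i\gamma_2=e^{i\alpha}P(e^{2i\varphi}),\qquad\alpha=\arcsin s_2^0.$$
Then $\gamma\in\mathcal G$ and $\|\gamma\|\equiv1$. For small $\lambda$ we have $\gamma\in\Sigma$. We also have $|\gamma_2-s_2^0|<\varepsilon$ and $|\gamma_3|<\varepsilon^\nu$ on the complex disc $|\varphi|\le2\varepsilon$.

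On $U$, the inequality $\gamma_3\ge0$ holds exactly for $0\le\varphi\le\varepsilon$. By $(\ast)$, some linear functional $\ell$ equals $\sin(2\varphi)\gamma_1(\varphi)\ge0$ at the generators of $\mathcal F_\gamma$. Thus $\ell\circ\pi$ is nonnegative on the face $S\cap\pi^{-1}(\mathcal F_\gamma)$ of $S$. By Lemma A.2, it agrees on that face with an affine function $\tilde\ell$ that is nonnegative on all of $S$. Set
$$\Phi(\varphi,\zeta)=\tilde\ell\big(\Psi(\varphi,\gamma_2(\varphi),\zeta)\big),$$
which is holomorphic for $|\varphi|<2\varepsilon$ and $|\zeta|<3\varepsilon$. By (9),
$$\Phi\big(\varphi,\gamma_3(\varphi)^{1/\nu}\big)=\sin(2\varphi)\gamma_1(\varphi)\qquad(0\le\varphi\le\varepsilon).\tag{10}$$
In particular, $\Phi(0,0)=0$. By (9) again, $\Phi(\varphi,0)\ge0$ for real $\varphi$ of either sign. Hence $\Phi(\varphi,0)=O(\varphi^2)$.

In the disc $|\varphi-\varepsilon|<\varepsilon$, the only zero of $\gamma_3$ is a simple one at the center. Continuation once around it multiplies $\gamma_3^{1/\nu}$ by $e^{2\pi i/\nu}$ and preserves the identity (10). So, for $0<\varphi<\varepsilon$, identity (10) holds for all $\nu$ complex roots.

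Averaging over these roots removes from the Taylor series of $\Phi$ every power of $\zeta$ not divisible by $\nu$. As $\varphi\downarrow0$, we get
$$\sin(2\varphi)\gamma_1(\varphi)=\Phi(\varphi,0)+O(\gamma_3(\varphi))=O(\varphi^2).$$
This contradicts $\gamma_1(0)\ge3/4$. Hence $\mathcal C_X$ is not a spectrahedral shadow. ∎

## 6 Concluding remarks

With two ReLU layers, sharing two filter weights across patches already rules out exact semidefinite training. Each further filter weight raises by exactly one the extremal dimension up to which all semialgebraic norms are realized.

Our data sets are large, worst-case constructions with non-overlapping patches. The results concern exact formulations and do not exclude efficient approximate training at a fixed filter size. We leave open whether the same thresholds hold at stride one.

## A Appendix

### A.1 Two standard facts about spectrahedra

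**Lemma A.1.** *A nonempty compact spectrahedral shadow $\mathcal C$ is an affine image of a compact spectrahedron.*

*Proof.* Write $\mathcal C=\pi(S)$ with $S=\{x:Z(x)\succeq0\}$, minimizing the matrix size plus the number of variables. Then $S$ has an interior point $x_0$. Also $Z(x_0)\succ0$, since its kernel is common to the whole pencil and could be deleted.

Suppose $S$ has a recession direction $d\ne0$. Then $\pi$ is constant along $d$, and $Z_d=Z(d)-Z(0)\succeq0$. If $Z_d=0$, a variable can be removed, contradicting minimality.

Otherwise compress the pencil to $\ker Z_d$, obtaining a spectrahedron $S'\supseteq S$. If the compression is positive definite at $x$, a Schur complement shows that $x+\lambda d\in S$ for large $\lambda$. Such points are dense in $S'$, because $x_0$ is one of them. Since $\mathcal C$ is closed, $\pi(S')=\mathcal C$. This again contradicts minimality. ∎

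**Lemma A.2.** *An affine function that is nonnegative on a nonempty face $\mathcal F$ of a spectrahedron $S$ agrees on $\mathcal F$ with an affine function that is nonnegative on $S$.*

*Proof.* Write $S=\{x:Z(x)\succeq0\}$. Let $W$ be the range of $Z(x_0)$ at a relative interior point $x_0$ of $\mathcal F$. Then $\mathcal F=S\cap\mathcal A$ for the affine space $\mathcal A=\{x:\operatorname{range}Z(x)\subseteq W\}$ (Ramana & Goldman, 1995).

On $\mathcal A$, the compression of $Z$ to $W$ is strictly feasible. By semidefinite duality, the given function equals $c+\langle Y,Z(x)\rangle$ on $\mathcal A$, with $c\ge0$ and $Y\succeq0$. This expression is nonnegative on $S$. ∎

### A.2 Parametrizing semialgebraic sets by filters

**Lemma A.3.** *Let $Y\subset\mathbb R^q$ be compact and semialgebraic of dimension at most $D$, and let $h=D+2$. Then $Y$ is a finite union of sets $\Gamma_i(V_i)$ of arbitrarily small diameter, where:*

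- *$V_i=\{u\in\mathbb S^{h-1}:G_i(u)=0\}$ is nonempty, $G_i$ is a form of even degree, and $\nabla G_i\ne0$ on $V_i$;*
- *$\Gamma_i=P_i/Q_i$, where $Q_i$ and the entries of $P_i$ are forms of one even degree, and $Q_i\ne0$ on $V_i$.*

*Given any nonempty open sets $U_i\subset\mathbb S^{h-1}$, we can also arrange $V_i\subset U_i\cup-U_i$ without changing the sets $\Gamma_i(V_i)$.*

*Proof.* The set $Y$ is a finite union of sets $\{z:p_1(z)\ge0,\dots,p_k(z)\ge0\}$ with polynomial $p_j$ (Bochnak et al., 1998, Theorem 2.7.2). Each is the projection of the compact algebraic set $\{(z,\zeta):\zeta_j^2=p_j(z)\text{ for all }j\}$, which has dimension at most $D$.

By Hironaka (1964), every variety over $\mathbb R$ admits a proper birational morphism from a smooth variety that is an isomorphism over the smooth locus. Apply this to the Zariski closures of these sets, and inductively to their singular loci. Thus $Y$ is a finite union of images, under morphisms, of the real points of smooth varieties of dimension at most $D$. These real loci are compact by properness.

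Take a real point of one such variety, and multiply the variety by an affine space to make its dimension $D$. A smooth variety is locally étale over affine space, and étale maps are locally standard étale (Milne, 1980, I.3.24 and I.3.14). So a neighborhood of the point is isomorphic to a neighborhood of $0$ in a hypersurface $\{g=0\}\subset\mathbb R^{D+1}$ with $\nabla g(0)\ne0$. The map to $Y$ is a quotient of polynomials there.

Restrict to a small closed ball about $0$. We may assume that the denominator and $\nabla g$ do not vanish on it, that its boundary meets the hypersurface transversally, and that the image in $Y$ has small diameter. By compactness, finitely many such images cover $Y$.

Rescale the ball to radius one. The part of the hypersurface inside it is the projection of
$$W=\{(\xi,\eta)\in\mathbb S^{D+1}:g(\xi)=0\}.$$
By transversality, the differential of $g(\xi)$ along the sphere is nonzero on $W$. Pick a unit vector $v\notin W$ and put
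$$\chi(u)=\|u\|^2v-2\langle u,v\rangle u.$$
On $\mathbb S^{h-1}=\mathbb S^{D+1}$, this map sends the equator $v^\perp$ to $v$. It sends each open hemisphere diffeomorphically onto the complement of $v$. Set $V=\chi^{-1}(W)$. Composing our polynomials with $\chi$ and homogenizing with $\|u\|^2$ gives $G$, $P$ and $Q$.

Finally, $V$ is compact and misses $v^\perp$. A large stretch along $v$, followed by a rotation, therefore moves the cone over $V$ into the cone over $U_i\cup-U_i$. This linear change of variables preserves all the stated properties. ∎

### A.3 Proof of Theorem 3.1(i)

By padding with zero rows, we may assume $h=D+2$. Let $E$ be the closure of the set of extreme points of the unit ball of $N$. It is compact, symmetric and semialgebraic, of dimension at most $D$.

**Positive coordinates.** Choose $c,c'>0$ so that, for $z\in E$, the vector
$$\tau(z)=(c,\ c+c'z_1,\dots,c+c'z_p),$$
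indexed by $a=0,\dots,p$, has positive entries and norm less than one. The linear map $\Pi t=((t_a-t_0)/c')_{a=1}^p$ satisfies $\Pi\tau(z)=z$. Fix $C_1$ with $N(\Pi t)\le C_1\|t\|$, and put $\varepsilon=\min\{1/2,1/(4C_1)\}$.

Apply Lemma A.3 to
$$Y=\big\{\big(\tau(z),\sqrt{1-\|\tau(z)\|^2}\big):z\in E\big\}\subset\mathbb S^{p+1}.$$
Let $E_1,\dots,E_I\subset E$ correspond to the pieces. Choose $z^i\in E_i$ and put $c_i=\tau(z^i)$. Take the pieces so small that $|c_{ia}-\tau_a(z)|\le\varepsilon\tau_a(z)$ for all $z\in E_i$.

Let $z\in E_i$, $0\le\rho\le1$ and $\mu\ge0$. The numbers $(\rho\tau_a(z)-\mu c_{ia})_+$ and $(\rho-\mu)_+\tau_a(z)$ differ by at most $\varepsilon\mu\tau_a(z)$, and both vanish if $\mu\ge2\rho$. So they differ by at most $2\varepsilon\min\{\mu,\rho\}\tau_a(z)$. It follows that
$$N\big(\Pi(\rho\tau(z)-\mu c_i)_+\big)\le(\rho-\mu)_++\tfrac12\min\{\mu,\rho\}\le1-\tfrac12\min\{\mu,1\}.\tag{11}$$

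**Separating the blocks.** Since $h\ge3$, there are $I$ unit vectors none of which lies in the cone generated by the others. For example, take distinct points on a circle of positive latitude. By strict separation and scaling, they have open neighborhoods $U_i$, and there are vectors $\bar x_i$, such that
$$\bar x_i^Tu\ge2\sqrt h\ \text{ on }U_i,\qquad\bar x_i^Tu\le-2\sqrt h\ \text{ on }U_k\quad(k\ne i).\tag{12}$$
Use the last part of Lemma A.3 to arrange $V_i\subset U_i\cup-U_i$.

**The constraints.** Apply Lemma 4.1 in each block, with $q=p+2$ and $r$ large enough. Put $t_{ia}=[e_a]$ for $0\le a\le p$. Let $B_i$ consist of $B^0$ and the forms
$$[G_ie_a],\qquad[P_{ia}e_{a'}-P_{ia'}e_a]\qquad(0\le a,a'\le p+1).$$
For unit $u,w$, write $b_i=\|B_i(u,w_i)\|_\infty$. Let $s$ be the vector associated with $(u,w_i)$ in Lemma 4.1. Then
$$\|s\|\le1,\qquad|G_i(u)|\,\|s\|=O(b_i),\qquad\|P_i(u)\wedge s\|=O(b_i).$$

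On $V_i$, the gradient of $G_i$ is nonzero and, by Euler's identity, tangent to the sphere. Compactness therefore gives $\operatorname{dist}(u,V_i)=O(|G_i(u)|)$.

Let $u'\in V_i$ be nearest to $u$. Then $\|u-u'\|\,\|s\|=O(b_i)$, and so $\|P_i(u')\wedge s\|=O(b_i)$. The vector $\Gamma_i(u')$ has norm one, and $|Q_i|$ is bounded below on $V_i$. Hence $s$ is within $O(b_i)$ of $[-1,1]\,\Gamma_i(u')$. For $t_i=(t_{ia})_{a=0}^p$, we conclude that
$$t_i=\pm\rho\,\tau(z)+O(b_i)\quad\text{for some }z\in E_i,\ \rho\in[0,1],\tag{13}$$
$$\|t_i\|\operatorname{dist}(u,V_i)=O(b_i).\tag{14}$$

Build the data set of Section 4 from these blocks, and define
$$Lf=\Pi\big((\mathbb E\Delta_a)_{a=0}^p\big).$$

**Every atom satisfies $N(L\psi_X(u,w))\le1$ for large $J$ and $M$.**

*Case 1: $u\in U_i$.* By (12), every $\omega$ is regular and only block $i$ is active. Thus $\Delta_a=(|t_{ia}|-\mu c_{ia})_+$ with $\mu=M|\sigma_i|$. By (4), $\mu\ge Mb_i/2$ with probability at least $1-1/J$. Together with (11), (13) and the convexity of $N$, this gives
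$$N(L\psi_X)\le1-\tfrac14\min\{Mb_i/2,1\}+Cb_i .$$
For $M\ge8C$, the right side is at most $1$ whenever $b_i\le1/(4C)$.

If $b_i>1/(4C)$ and $M$ is large, every $\Delta_a$ vanishes on the event $\mu\ge Mb_i/2$. Then $|\mathbb E\Delta_a|\le C_0/J$, which suffices for large $J$.

*Case 2: $u$ lies in no $U_i$.* Condition on regular $x_1,\dots,x_I$. If block $i$ is active, then $u\notin-U_i$ by (12). So $\operatorname{dist}(u,V_i)$ is bounded below by a positive constant, and (14) gives $\|t_i\|=O(b_i)$.

Fix $a$, and let $b$ be the maximum of $c_{ia}b_i$ over the active blocks, or $0$ if there are none. Summing over these blocks, we have $|\sum_it_{ia}|\le Cb$. By (4), applied to all the $\theta_i$ together, $|\sum_ic_{ia}\sigma_i|\ge b/2$ with probability at least $1-1/J$. On that event, $\Delta_a=0$ if $M\ge2C$. Including the irregular $\omega$, we obtain
$$|\mathbb E\Delta_a|\le C_0(I+1)/J,$$
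which again suffices for large $J$.

The two cases prove $N(Lf)\le R_X(f)$ for all $f$.

**The embedding.** Define $(Tz)_{a,\omega,1}=c'z_a$ for $1\le a\le p$, and let all other entries of $Tz$ be zero. Then $LT=\mathrm{Id}$.

For $z\in E_i$, choose $u\in V_i\cap U_i$ such that $\Gamma_i(u)$ is the point of $Y$ above $z$. This is possible because $V_i$ is symmetric and $\Gamma_i$ is even. Set $w_i=u^{\otimes r}\otimes\Gamma_i(u)$, and set the other blocks to zero.

Then $B_i=0$, $\sigma_i=0$ and $t_i=\tau(z)$. By Lemma 4.2(c), the resulting atom $f^z$ has entries $\tau_a(z)$ for $j=1$, and zero for $j\le0$. Therefore
$$Tz=\tfrac12\big(f^z-f^{-z}\big)\in\mathcal C_X\qquad(z\in E).$$
Taking convex hulls gives $R_X(Tz)\le N(z)$ for all $z$. Conversely, $N(z)=N(LTz)\le R_X(Tz)$. This proves (3). ∎

### A.4 Proof of Theorem 3.1(ii)

**Lemma A.4.** *Suppose that $v^Tf\le1$ on $\mathcal C_X$. The signed atoms $f=\pm\psi_X(u,w)$ with $v^Tf=1$ form a finite union of images of semialgebraic subsets of $\mathbb R^{h-1}$ under rational maps.*

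*Proof.* Partition the parameters by the sign of the atom and by the signs, in $\{-,0,+\}$, of all pre-activations in both layers. On one part, $f$ is a fixed bilinear function of $(u,w)$, so $v^Tf=u^TAw$ for a fixed matrix $A$. The second-layer pre-activations that vanish give equations $Z(u)w=0$, with $Z$ linear in $u$.

Suppose $u^TAw=1$ at a point of this part. Keeping $u$ fixed, nearby unit vectors in $\ker Z(u)$ stay in the same part. So $w$ is a local maximizer of $w'\mapsto u^TAw'$ on the unit sphere of $\ker Z(u)$, with value $1$. It follows that $w$ is the orthogonal projection of $A^Tu$ onto $\ker Z(u)$.

Subdivide according to a maximal independent set of rows of $Z(u)$. On each piece this projection is a rational function of $u$, and hence so is $f$. Finally, parametrize $\mathbb S^{h-1}$ by two stereographic charts. ∎

The unit ball of the norm in (ii) is a product of three convex bodies. Its extreme points form the $D$-dimensional set $\{\pm1\}\times Y$, where
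$$Y=\{z'\in\mathbb R^2:(z_1')^4+(z_2')^4=1\}\times\mathbb S^{D-1}.$$
Suppose this ball equals $L\mathcal C_X$ with $h\le D+1$. Every extreme point is then the image of a signed atom. Apply Lemma A.4 to the first coordinate of $L$. Some rational map sends a semialgebraic subset of $\mathbb R^{h-1}$ onto a $D$-dimensional subset of $Y$.

This forces $h-1=D$, and the domain has nonempty interior. The first two components of the map are therefore rational functions satisfying $r_1^4+r_2^4=1$ identically. The Fermat quartic has genus three, so it admits no nonconstant rational map from a line. Hence $r_1$ and $r_2$ are constant, and the image has dimension at most $D-1$. This is a contradiction. ∎
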